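# GRU Memories Cannot Represent Persistent Forecasting, but Tanh RNN and LSTM Memories Can

Claude

*Autonomous unpublished manuscript*

## Abstract

TGNv2 adds source and target identities to the messages of a Temporal Graph Network, and can then represent persistent forecasting, moving averages and autoregressive models. The proof uses a hand-built shift register as memory, whereas the trained model uses a GRU. We ask which standard recurrent cells can replace the shift register when the decoder is unrestricted. The GRU cannot. For every width and all weights, two streams on two nodes produce identical memories and identical sampled neighbourhoods, yet call for different forecasts. Exactness on streams of $T$ events requires a GRU of width $\Theta(T)$. In contrast, a plain tanh RNN or an LSTM of width $O(nk)$, with a continuous decoder, exactly represents every autoregressive model of order $k$ on $n$ nodes, for real-valued messages and streams of any length. The impossibility follows from the Ax–Schanuel theorem and dimension theory. The construction stores each message as the phase difference of two oscillators. We also show that GRUs of width $O(nk)$ achieve arbitrarily small error uniformly in time, so their optimal error is zero but is never attained.

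## 1 Introduction

Temporal Graph Networks (TGNs; Rossi et al., 2020) keep a memory vector at each node and update it whenever that node takes part in an event. In dynamic node affinity prediction, the model must forecast how strongly a node will interact with each other node (Huang et al., 2023). Two natural baselines are *persistent forecasting*, which repeats the last message sent from $i$ to $j$, and the *moving average* of the last $k$ such messages.

Tjandra, Barbero and Bronstein (2024) proved that TGN represents neither baseline. They also proved that TGNv2, whose messages name their source and target, represents both. Their proof is free to design the memory updater, and uses matrices that shift one block of the memory and fix the others. Their experiments use a GRU. This leaves open whether the theorem describes the model being trained.

The strongest result we know on this point is due to Feldman et al. (2025). They show that the hidden state of an RNN, LSTM or GRU cannot equal its input, because the state is bounded and the input is not. They conclude that none of these cells supports persistent forecasting. That argument does not apply once features are bounded, or once a decoder stands between the memory and the prediction. Two difficulties then remain. The memory must *keep* a real number through arbitrarily many unrelated events, and it must *discard* that number when it is superseded.

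**Contributions.** We settle the question for all three cells, with features in $[0,1]$ and finite weights.

- A GRU memory fails for every width and every decoder, even a discontinuous one (Theorem 1). The width it needs grows linearly with the length of the stream (Corollary 1).
- Tanh RNN and LSTM memories succeed at width $O(nk)$, the order of the hand-built shift register (Theorem 2).
- GRUs of that width come arbitrarily close, uniformly over all streams (Theorem 3).

Thus the three cells do not share one limitation. On this task the ungated RNN represents something that the GRU cannot.

## 2 The Limitation of GRU Memory

A *stream* on nodes $0,\dots,n-1$, with $n\ge2$, is a finite sequence of directed events $i\to j$, with $i\ne j$, increasing timestamps and features $e\in[0,1]$. Let $e_{ij}^{(\ell)}$ be the feature of the $\ell$-th latest event $i\to j$, or $0$ if there is none. The autoregressive model with nonzero weight vector $w\in\mathbb R^k$ is

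$$y[i,j]=\sum_{\ell=1}^k w_\ell\, e_{ij}^{(\ell)}.$$

The moving average has $w_\ell=1/k$, and persistent forecasting is the moving average with $k=1$.

We call the embedding module and the decoder together the *readout*. As in the implementation of TGNv2, the embedding samples the $x$ most recent events of each node, for some fixed $x$. A model *represents* $y$ if its readout returns $y[i,j]$ for every pair after every stream. Appendix A gives the remaining definitions.

**Theorem 1.** *Consider TGNv2 with a GRU memory of width $d$ and any weights, and let $w\ne0$. There are two streams on nodes $0$ and $1$, each with at most $2d+k+x$ events, that end with the same memories and the same last $x$ events but have different values of $y[0,1]$. Hence no readout represents $y$.*

The proof is in Appendix B.1. A GRU updates its state by $\mathbf s'=\mathbf z\odot\mathbf s+(1-\mathbf z)\odot\mathbf c$. The old state appears once directly, with a nonzero coefficient, and otherwise only inside exponentials. The Ax–Schanuel theorem prevents these occurrences from cancelling along any curve. So, given the event, the new state determines the old state up to countably many choices.

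If the state also determined the latest feature, we could repeat this step and recover the entire history up to countably many choices. That is impossible once the history has more dimensions than the memory.

The theorem remains true if the message function is an MLP of any depth with ReLU, sigmoid or tanh activations. For persistent forecasting with the `tgbn-trade` values $d=784$ and $x=25$, the two streams have at most 1594 events. The linear dependence on $d$ is optimal (Appendix B.2):

**Corollary 1.** *A GRU memory that computes $y$ exactly on all streams of at most $T$ events needs width $d>(T-k-x)/2$. Width $d=T$ suffices, with a continuous readout.*

### 2.1 Restoring expressivity with tanh RNN and LSTM memory

A tanh RNN has no direct path from its old state to its new one, so Theorem 1 does not apply to it. It also has no evident way to leave a stored number unchanged, since every update passes the state through $\tanh$. Nevertheless:

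**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $n$ and $k$, there is a TGNv2 with concatenated messages, a cosine node encoder and a tanh RNN memory of width at most $Cnk$ that represents every autoregressive model of order $k$. Only the readout depends on $w$, and it is a continuous function of the source node's memory. The same holds with an LSTM memory.*

The proof is in Appendix B.3. We build a planar tanh network with an attracting circle on which the dynamics are conjugate to an irrational rotation. Two copies of this oscillator advance their phases by the same amount at each event, so their phase difference is conserved exactly. Each stored message occupies one such pair. An identity among four $\tanh$ units lets the target identity select, without leakage, which pairs are overwritten.

## 3 Comparison of Memory Updaters

Two further results locate the boundary between exact and approximate representation. Both are proved in Appendix B.4.

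**Theorem 3.** *For all $n,k,w$ and $\varepsilon>0$, a TGNv2 with a GRU memory of width at most $Cnk$ and a continuous readout computes $y$ to within $\varepsilon$ on all streams. The constant $C$ is absolute.*

**Proposition 1.** *With concatenated messages and any of the three cells, no readout built from softmax attention and ReLU, sigmoid or tanh layers represents $y$ exactly.*

The memories in our constructions lie in a compact set, so a ReLU MLP can approximate our continuous readouts uniformly. A *single* tanh RNN or LSTM memory therefore achieves every positive error tolerance on all streams, and only the MLP has to grow. By Theorem 1, each GRU memory has a positive error floor that no readout can remove. By Theorem 3, that floor can be lowered by changing the weights, without increasing the width.

**Table 1.** Memory width with a continuous readout. The entry $\Theta(T)$ is for fixed $n,k,x$.

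| Updater | Exact for $T$ events | Exact for all streams | Error $\varepsilon$ for all streams | One memory for every $\varepsilon$ |
|---|---|---|---|---|
| GRU | $\Theta(T)$ | impossible | $O(nk)$ | no |
| tanh RNN | $O(nk)$ | $O(nk)$ | $O(nk)$ | yes |
| LSTM | $O(nk)$ | $O(nk)$ | $O(nk)$ | yes |

## 4 Related Work

The closest works are Tjandra et al. (2024), whose shift register we emulate, and Feldman et al. (2025). The theorem of Feldman et al. is correct as stated, but concerns equality of the hidden state with an unbounded input. Theorem 1 gives an obstruction for GRUs that survives bounded inputs and arbitrary decoding. Theorem 2 shows that the other two cells have no such obstruction. Souza et al. (2022) study a different aspect of TGN expressivity, namely which temporal graphs can be distinguished.

Recurrent cells have often been compared on formal languages (Weiss et al., 2018; Korsky and Berwick, 2019; Nowak et al., 2026). Those results concern finite alphabets, whereas our separation depends on real-valued messages.

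Jordan et al. (2021) and Ságodi et al. (2024) study approximate storage of real numbers along slowly drifting manifolds. The idea of storing information in oscillator phases instead is not ours; see in particular Park, Ságodi and Sokół (2023). We add an exact realisation in a finite discrete-time tanh network, with addressing, shifting and overwriting. Our invariant circle comes from the classical graph transform (Hirsch, Pugh and Shub, 1977). Lemma 1 is a direct application of Ax (1971), and we use it only as a tool.

## 5 Conclusion

Whether source-target identification suffices to represent moving averages depends on the memory updater. It suffices with a tanh RNN or an LSTM, and it does not with a GRU.

These results concern exact real arithmetic and embeddings that sample finitely many recent events. We give no numerical lower bound on a trained GRU's error, and Theorem 3 rules out one that is independent of the weights. Our construction relies on identical copies of an oscillator, and we do not claim that training finds it. It remains open how fast the best GRU error decays as the bounds on its weights and on its readout's Lipschitz constant grow.

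## A TGNv2 Recap

Memories start at zero, and events are processed one at a time.

**Message function.** At an event with feature $e$, each endpoint $u$, with partner $v$, receives the concatenation

$$\mathbf m_u=[\mathbf s_u,\ \mathbf s_v,\ \phi_t(\Delta t),\ e,\ \phi_n(u),\ \phi_n(v),\ \tau].$$

The bit $\tau$ is $1$ at the source and $0$ at the target. Tjandra et al. use such a tag in their proof.

The node encoder is $\phi_n(v)=(\cos \nu_1v,\dots,\cos\nu_nv)$. In our constructions the frequencies $\nu_a$ are distinct numbers in $[0,\pi]$. The matrix $(\cos\nu_av)_{a,v}$ then evaluates the Chebyshev polynomials of degrees $0,\dots,n-1$ at $n$ distinct points, so it is invertible. Hence every function of $v$, including $\mathbf 1[v=j]$, is linear in $\phi_n(v)$.

**Memory updater.** Let each $L_\bullet$ be an affine map, and let $\sigma$ be the logistic function.

- *Tanh RNN:* $\mathbf s'=\tanh L(\mathbf m,\mathbf s)$.
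- *GRU:* $\mathbf s'=\mathbf z\odot\mathbf s+(1-\mathbf z)\odot\mathbf c$, where $\mathbf z=\sigma(L_z(\mathbf m,\mathbf s))$, $\boldsymbol\rho=\sigma(L_\rho(\mathbf m,\mathbf s))$ and $\mathbf c=\tanh L_c(\mathbf m,\boldsymbol\rho\odot\mathbf s)$. Our proofs also cover the variant that applies $\boldsymbol\rho$ after the recurrent matrix.
- *LSTM:* the memory is $(\mathbf c,\mathbf h)$, with $\mathbf c'=\mathbf f\odot\mathbf c+\mathbf i\odot\mathbf g$ and $\mathbf h'=\mathbf o\odot\tanh\mathbf c'$. The gates $\mathbf f,\mathbf i,\mathbf o$ are sigmoids of affine functions of $(\mathbf m,\mathbf h)$, and $\mathbf g$ is the $\tanh$ of such a function.

**Readout.** In the lower bounds of Section 2, the readout may be any function of all memories and of the $x$ latest events at each node, incoming or outgoing, including their endpoints, times and features. This covers embedding modules of every depth. In our constructions, the readout for $y[i,\cdot]$ uses only $\mathbf s_i$.

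## B Proofs

We use five classical results.

1. **Ax–Schanuel** (Ax, 1971, Theorem 3). Let $u_1,\dots,u_r$, with $r\ge1$, be analytic functions on an interval, such that no nontrivial rational linear combination is constant. Then $\mathbb C(u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)$ has transcendence degree at least $r+1$ over $\mathbb C$.
2. **Curve selection** (Łojasiewicz, 1965). If the zero set of a real analytic map on an open subset of $\mathbb R^p$ has a non-isolated point, it contains a nonconstant analytic arc.
3. **Hurewicz's theorem** (Hurewicz and Wallman, 1941, Theorem VI 7). Every continuous map $[0,1]^{p+1}\to\mathbb R^p$ has a fibre of positive topological dimension, and hence an uncountable fibre.
4. **Smooth approximation** (Pinkus, 1999, Theorem 4.1). If $\psi$ is smooth and not a polynomial, linear combinations of the functions $p\mapsto\psi(\mathbf v\cdot p+b)$ approximate any smooth function in $C^2$ on compact sets.
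5. **Circle maps** (Katok and Hasselblatt, 1995, Chapters 11–12). Let $f$ be a lift of an orientation-preserving homeomorphism of $\mathbb T=\mathbb R/2\pi\mathbb Z$. The limit $\operatorname{rot}f=\lim_t f^t(0)/t$ exists and is continuous in $f$ for the uniform norm. If $f$ is a diffeomorphism with Lipschitz derivative and $\operatorname{rot}f\notin2\pi\mathbb Q$, Denjoy's theorem gives a lift $h$ of an orientation-preserving circle homeomorphism with $h\circ f=h+\operatorname{rot}f$.

### B.1 Proof for Theorem 1

A *circuit* is a finite straight-line program with real inputs, real constants and the operations $+,-,\times,\div,\exp,\operatorname{ReLU}$, in which no input causes a division by zero. A value in a circuit is *shielded* if every path to it from an input contains an $\exp$ gate. Since

$$\sigma(u)=\frac1{1+\exp(-u)},\qquad \tanh u=1-\frac{2}{1+\exp(2u)},$$

the output of every sigmoid or tanh unit is shielded.

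We prove the theorem for all message functions of the form $\mu_\tau(\mathbf s_u,\mathbf s_v,\chi)$. Here $\mu_0,\mu_1$ are circuits, and the vector $\chi$ depends continuously on $e$ and arbitrarily on times and identities. This includes concatenation and the MLPs of Section 2, with any time and node encoders.

**Lemma 1.** *A map $\Phi:\mathbb R^p\to\mathbb R^p$ computed by a circuit with shielded outputs has at most countably many fixed points.*

*Proof.* Replace each ReLU by either the identity or zero. Each of the finitely many resulting programs is real analytic on the open set where it does not divide by zero. A fixed point of $\Phi$ is a fixed point of the program given by its own activation pattern. Discrete subsets of $\mathbb R^p$ are countable, so it suffices to show that each such program has only isolated fixed points.

Suppose otherwise. By curve selection there is a nonconstant analytic arc $\xi$ of fixed points. Along this arc, let $u_1,\dots,u_q$ be the arguments of the $\exp$ gates, and put

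$$K=\mathbb C(\exp u_1,\dots,\exp u_q).$$

A shielded value is a constant, the output of an $\exp$ gate, or an arithmetic combination of shielded values. Hence all shielded values lie in $K$. The outputs equal the inputs along the arc, so the coordinates of $\xi$ lie in $K$. Every value of the program therefore lies in $K$, including each $u_a$.

Renumber so that $u_1,\dots,u_r$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Each $\exp u_a$ has a positive integer power equal to a constant times a Laurent monomial in $\exp u_1,\dots,\exp u_r$. So $K$ has transcendence degree at most $r$. If $r\ge1$, this contradicts Ax–Schanuel. If $r=0$, then $K=\mathbb C$ and $\xi$ is constant, which is also a contradiction. ∎

**Lemma 2.** *Fix an event $0\to1$, including its feature and its time inputs. The joint GRU update of $S=(\mathbf s_0,\mathbf s_1)\in\mathbb R^{2d}$ has at most countable fibres.*

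*Proof.* Stack the gates of the two nodes, so that the update reads

$$S'=\mathbf z(S)\odot S+(1-\mathbf z(S))\odot\mathbf c(S).$$

The vectors $\chi$ are constants here. Thus $\mathbf z$ and $\mathbf c$ are shielded values of a circuit with input $S$, and every coordinate of $\mathbf z$ is positive. The preimages of a given $S'$ are exactly the fixed points of

$$\Phi(S)=\frac{S'-(1-\mathbf z(S))\odot\mathbf c(S)}{\mathbf z(S)},$$

where the division is coordinatewise. Lemma 1 applies. ∎

*Proof of Theorem 1.* Send events $0\to1$ at times $1,2,\dots$ with features $e_1,e_2,\dots$. Let $S_t:[0,1]^t\to\mathbb R^{2d}$ be the continuous map giving the joint memory after $t$ events. We claim that for some $t\le2d+1$ there are $\mathbf e,\mathbf e'\in[0,1]^t$ with

$$S_t(\mathbf e)=S_t(\mathbf e'),\qquad e_t\ne e'_t. \tag{1}$$

Suppose not. We show by induction that $S_t$ has countable fibres for all $t\le 2d+1$, the case $t=0$ being trivial. On a fibre of $S_t$, the feature $e_t$ is constant by assumption. By Lemma 2, $S_{t-1}$ takes countably many values on that fibre. By induction, each value arises from countably many $(e_1,\dots,e_{t-1})$. This completes the induction. At $t=2d+1$ it contradicts Hurewicz's theorem, which proves the claim.

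Let $\ell$ be the largest index with $w_\ell\ne0$. Extend both streams in (1), at the same timestamps, by $\ell-1$ events $0\to1$ and then $x$ events $1\to0$, all with feature zero. The memories remain equal, and the last $x$ events coincide. The two values of $y[0,1]$ are $w_\ell e_t$ and $w_\ell e'_t$. Each stream has $t+\ell-1+x\le2d+k+x$ events. Every readout errs by at least $|w_\ell|\,|e_t-e'_t|/2>0$ on one of them. ∎

### B.2 Proof for Corollary 1

By Theorem 1, exactness requires $T<2d+k+x$.

For the upper bound, take $T$ units with constant, distinct update gates $z_1,\dots,z_T\in(0,1)$. Give them all the candidate value

$$c=\tanh(1+e+2\tau+4v),$$

whose argument is affine in the message by Appendix A. Distinct pairs $(\tau,v)$ place $c$ in disjoint compact intervals that avoid zero, and within each interval $c$ determines $e$.

Let $c^{(a)}$ be the $a$-th latest candidate at the node, or zero if there is none. After at most $T$ events, unit $b$ holds

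$$(1-z_b)\sum_{a=1}^{T}z_b^{\,a-1}c^{(a)}.$$

Inverting this Vandermonde system recovers the partner, direction and feature of each of the node's events, in order. So $y[i,\cdot]$ is a continuous function on the compact set of reachable memories. Tietze's theorem extends it to $\mathbb R^T$. ∎

### B.3 Proof for Theorem 2

We construct an exact switch, then an oscillator, and then assemble the memory.

**The switch.** Put

$$\psi(u)=\tanh u-2\tanh(u+1)+\tanh(u+2).$$

This function is smooth, is not identically zero, and vanishes at infinity. It is therefore not a polynomial. Let $\mathcal S$ be the class of $\mathbb R^2$-valued finite sums $\sum_a\mathbf a_a\psi(\mathbf v_a\cdot p+b_a)$, where the argument $p$ lies in $\mathbb R$ or $\mathbb R^2$. For bits $\alpha,\tau\in\{0,1\}$,

$$\tanh u-\tanh(u+\alpha)-\tanh(u+\tau)+\tanh(u+\alpha+\tau)=\alpha\tau\,\psi(u). \tag{2}$$

So for $F\in\mathcal S$, both $F(p)$ and $\alpha\tau F(p)$ are exact linear combinations of tanh units with arguments affine in $(p,\alpha,\tau)$.

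**The oscillator.** Let $\mathbb A=\{p\in\mathbb R^2:1\le|p|\le3\}$. We use coordinates $p=(2+r)(\cos\theta,\sin\theta)$, with $|r|\le1$. Theorem 2 needs only the case $\lambda=0$ of the next lemma. The positive values are for Theorem 3.

**Lemma 3.** *There are a set $\Lambda\subset[0,1/12]$, consisting of $0$ and a positive sequence tending to $0$, a map $G\in\mathcal S$, and, for each $\lambda\in\Lambda$, a map $F_\lambda\in\mathcal S$ and a continuous $\Theta_\lambda:\mathbb A\to\mathbb T$ with the following properties. The number of terms of $F_\lambda$ does not depend on $\lambda$. Writing $H_\lambda(p)=\lambda p+(1-\lambda)F_\lambda(p)$:*

*(a) $H_\lambda(\mathbb A)$ and $G([0,1])$ lie in $\{|r|\le1/2\}$;*

*(b) $\Theta_\lambda\circ H_\lambda=\Theta_\lambda+1$;*

*(c) $\Theta_0\circ G$ is injective on $[0,1]$;*

*(d) $\Theta_\lambda\to\Theta_0$ uniformly as $\lambda\to0$.*

*Proof.* Let $\eta=1/100$, and let $R_\omega$ be rotation by $\omega$. Choose $F\in\mathcal S$ close in $C^2(\mathbb A)$ to $p\mapsto2p/|p|$. If the approximation is close enough and $\bar\lambda\in(0,1/12]$ is small enough, then for all $\lambda\in[0,\bar\lambda]$ and $\omega\in[0,2]$ the map $H(p)=\lambda p+(1-\lambda)R_\omega F(p)$ has the form

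$$(\theta,r)\mapsto\bigl(\theta+\omega+a(\theta,r),\ b(\theta,r)\bigr).$$

Here $a$, $b$ and their partial derivatives of order at most two are bounded by $\eta$, and depend continuously on $(\lambda,\omega)$. We lift $\theta$ to $\mathbb R$. If two points differ by $(\delta\theta,\delta r)$, their images differ by $(\delta\theta',\delta r')$, where

$$|\delta\theta'-\delta\theta|\le\eta(|\delta\theta|+|\delta r|),\qquad |\delta r'|\le\eta(|\delta\theta|+|\delta r|). \tag{3}$$

*Step 1: an invariant circle.* Let $\Gamma$ be the set of $2\pi$-periodic $C^1$ functions $\gamma$ with $|\gamma|\le1$, $|\gamma'|\le1$ and $\operatorname{Lip}\gamma'\le1$. By Arzelà–Ascoli it is compact in the uniform norm.

For $\gamma\in\Gamma$, put $f(\theta)=\theta+\omega+a(\theta,\gamma(\theta))$ and $B(\theta)=b(\theta,\gamma(\theta))$. The chain rule gives $|f'-1|,|B'|\le2\eta$ and $\operatorname{Lip}f',\operatorname{Lip}B'\le5\eta$. So $H$ maps the graph of $\gamma$ onto the graph of $\hat\gamma=B\circ f^{-1}$. We have $|\hat\gamma|\le\eta$ and

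$$|\hat\gamma'|\le\frac{2\eta}{1-2\eta}<1,\qquad \operatorname{Lip}\hat\gamma'\le\frac{5\eta(1+2\eta)+10\eta^2}{(1-2\eta)^3}<1,$$

so $\hat\gamma\in\Gamma$.

Let $(\theta',r')=H(\theta,r)$. Apply (3) to $(\theta,r)$ and $(\theta,\gamma(\theta))$, and use $|\hat\gamma'|\le1$. This gives

$$|r'-\hat\gamma(\theta')|\le2\eta\,|r-\gamma(\theta)|. \tag{4}$$

Thus $\gamma\mapsto\hat\gamma$ is a contraction with constant $2\eta$. Its unique fixed point depends continuously on $(\lambda,\omega)$. From now on $\gamma$ denotes this fixed point, and $f=f_{\lambda,\omega}$ the corresponding lifted circle diffeomorphism.

*Step 2: projection onto the circle.* Let $(\theta_t,r_t)$ be the orbit of a lifted point $p$. By (4), $|r_t-\gamma(\theta_t)|\le2(2\eta)^t$, and so $|\theta_{t+1}-f(\theta_t)|\le(2\eta)^{t+1}$. Since $f^{-1}$ is 2-Lipschitz, the terms $f^{-t}(\theta_t)$ and $f^{-t-1}(\theta_{t+1})$ differ by at most $(4\eta)^{t+1}$. Hence

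$$P(p)=\lim_{t\to\infty}f^{-t}(\theta_t)$$

exists uniformly, and is jointly continuous in $(p,\lambda,\omega)$. It satisfies $P\circ H=f\circ P$ and $P(\theta+2\pi,r)=P(\theta,r)+2\pi$. Summing the same estimates from time $t$ onwards gives

$$|f^t(P(p))-\theta_t|\le(2\eta)^t\sum_{s\ge1}(4\eta)^s\le(2\eta)^t. \tag{5}$$

*Step 3: the phase.* We have $|\operatorname{rot}f_{\lambda,\omega}-\omega|\le\eta$. By continuity, for each $\lambda>0$ some $\omega_\lambda\in[0,2]$ gives $\operatorname{rot}f_{\lambda,\omega_\lambda}=1$. Choose a positive sequence of $\lambda$ tending to zero along which $\omega_\lambda$ converges, and call the limit $\omega_0$. Then $\operatorname{rot}f_{0,\omega_0}=1$ as well. This sequence and $0$ form $\Lambda$.

Write $f_\lambda$ and $P_\lambda$ for the maps with parameters $(\lambda,\omega_\lambda)$. Since $1\notin2\pi\mathbb Q$, Denjoy's theorem gives $h_\lambda$ with $h_\lambda\circ f_\lambda=h_\lambda+1$, which we normalise by $h_\lambda(0)=0$. Set

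$$F_\lambda=R_{\omega_\lambda}F,\qquad \Theta_\lambda=h_\lambda\circ P_\lambda\pmod{2\pi}.$$

This proves (b). Part (a) holds for $H_\lambda$ because $|b|\le\eta$.

For integers $t\ge0$ and $m$,

$$h_\lambda^{-1}(t+2\pi m)=f_\lambda^t(0)+2\pi m.$$

So $h_\lambda^{-1}\to h_0^{-1}$ on a dense set. These maps are increasing, continuous and commute with translation by $2\pi$, so the convergence is uniform. Since $h_0$ is uniformly continuous, $h_\lambda\to h_0$ uniformly too. Together with $P_\lambda\to P_0$, this proves (d).

*Step 4: writing a phase.* Choose $G\in\mathcal S$ so close in $C^1([0,1])$ to $e\mapsto2(\cos e,\sin e)$ that its coordinates satisfy

$$\tfrac12\le d\theta/de\le\tfrac32,\qquad |dr/de|\le\tfrac12,\qquad |r|\le\tfrac12.$$

This completes (a). For $e\ne e'$, the points $G(e)$ and $G(e')$ satisfy $|\delta r|\le|\delta\theta|$ and $0<|\delta\theta|<\pi$. Choosing other lifts cannot decrease $|\delta\theta|$.

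Suppose that $\Theta_0(G(e))=\Theta_0(G(e'))$, and choose lifts with equal values of $P_0$. By (3), the condition $|\delta r|\le|\delta\theta|$ persists along their orbits, and

$$|\delta\theta_t|\ge(1-2\eta)^t|\delta\theta_0|.$$

But (5) gives $|\delta\theta_t|\le2(2\eta)^t$. These bounds are incompatible for large $t$, which proves (c). ∎

**The memory.** Each node simulates a vector $X$ consisting of two points $p_{j,\ell},q_{j,\ell}\in\mathbb R^2$ for every target $j$ and every $\ell\le k$. Let $X_0$ have all its points equal to $G(0)$.

For a message with partner $v$ and tag $\tau$, let $\beta_j=\tau\,\mathbf 1[v=j]$. Define $N_\lambda(X,\mathbf m)$ by the simultaneous assignments

$$
\begin{aligned}
p_{j,1}&\leftarrow(1-\beta_j)F_\lambda(p_{j,1})+\beta_jG(e),\\
p_{j,\ell}&\leftarrow(1-\beta_j)F_\lambda(p_{j,\ell})+\beta_jF_\lambda(p_{j,\ell-1})\qquad(2\le\ell\le k),
\end{aligned}
$$

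and the same assignments for $q$, with $G(0)$ in place of $G(e)$.

Apply (2) with $\alpha=\mathbf 1[v=j]$, which is linear in the message. Each assignment then uses a bounded number of tanh units. With one further constant unit, we obtain

$$N_\lambda(X,\mathbf m)=X_0+A\tanh L(X,\mathbf m)$$

for a matrix $A$ and an affine map $L$ with $O(nk)$ outputs. The implied constant is absolute. Define the memory update

$$\mathbf s'=\lambda\mathbf s+(1-\lambda)\tanh L(X_0+A\mathbf s,\mathbf m). \tag{6}$$

Then $X=X_0+A\mathbf s$ starts at $X_0$ and evolves by

$$X'=\lambda X+(1-\lambda)N_\lambda(X,\mathbf m). \tag{7}$$

*Proof of Theorem 2 for the tanh RNN.* Take $\lambda=0$, so that (6) is a tanh RNN. By Lemma 3(a), all points remain in $\mathbb A$. Put $g(e)=\Theta_0(G(e))-\Theta_0(G(0))$. We claim that at every node $i$, after every stream,

$$\Theta_0(p_{j,\ell})-\Theta_0(q_{j,\ell})=g\bigl(e_{ij}^{(\ell)}\bigr). \tag{8}$$

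Initially both sides vanish. Consider an event involving $i$. If $\beta_j=0$, both phases advance by $1$ by Lemma 3(b), so neither side changes. If $\beta_j=1$, the first pair receives the difference $g(e)$, and each later pair inherits the difference of its predecessor. This proves (8).

By Lemma 3(c), $g$ is a homeomorphism onto its image. Tietze's theorem gives a continuous $D:\mathbb T\to[0,1]$ with $D(g(e))=e$. Therefore

$$y[i,j]=\sum_{\ell=1}^kw_\ell\,D\bigl(\Theta_0(p_{j,\ell})-\Theta_0(q_{j,\ell})\bigr). \tag{9}$$

The right side is continuous on the closed set of memories whose points all lie in $\mathbb A$. It therefore extends to a continuous readout. ∎

*Proof of Theorem 2 for the LSTM.* We simulate any tanh RNN $\mathbf s'=\tanh\mathbf u$, where $\mathbf u$ is affine in $\mathbf s$ and the event data. We use one extra unit, numbered $0$.

Let $\kappa=\tanh(1/4)$. Set all forget and input gates to $1/2$, and set $o_0=1/2$. Give every unit the candidate $\tanh(b_0+b_1h_0)$, with $b_0,b_1$ chosen so that it equals $1/2$ at $h_0=0$ and $1/4$ at $h_0=\kappa/2$.

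After a node's first event, every cell state is $1/4$ and $h_0=\kappa/2$. Later events preserve both facts. For $a\ge1$, define $s_a=2(h_a-h_0)/\kappa$, which is linear in $\mathbf h$ and initially zero. Set

$$o_a=\sigma(2u_a)=\frac{1+\tanh u_a}{2}.$$

Then $h'_a=\kappa o_a$, and so $s'_a=\tanh u_a$. ∎

### B.4 Proofs for Theorem 3 and Proposition 1

*Proof of Theorem 3.* Take a positive $\lambda\in\Lambda$. Then (6) is a GRU: set the update gate to $\lambda$, set the reset gate to $1/2$, and double the recurrent matrix. Consider the evolution (7).

When $\beta_j=0$, every point of block $j$ moves exactly by $H_\lambda$. Its phase differences, measured by $\Theta_\lambda$, do not change.

When $\beta_j=1$, the new points are

$$p'_{j,1}=G(e)+\lambda\bigl(p_{j,1}-G(e)\bigr),\qquad p'_{j,\ell}=H_\lambda(p_{j,\ell-1})+\lambda\bigl(p_{j,\ell}-p_{j,\ell-1}\bigr),$$

and likewise for $q$. Each correction term has length at most $6\lambda\le1/2$. By Lemma 3(a), all points stay in $\mathbb A$.

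Let

$$\delta_\lambda=\sup\bigl\{\operatorname{dist}_{\mathbb T}(\Theta_\lambda(p),\Theta_0(p')):\ p,p'\in\mathbb A,\ |p-p'|\le6\lambda\bigr\}.$$

By Lemma 3(d) and uniform continuity, $\delta_\lambda\to0$. A newly written pair has phase difference within $2\delta_\lambda$ of $g(e)$. Moving a point by at most $6\lambda$ changes $\Theta_\lambda$ by at most $2\delta_\lambda$, so each shift adds at most $4\delta_\lambda$ to a pair's error. Hence, after every stream,

$$\operatorname{dist}_{\mathbb T}\Bigl(\Theta_\lambda(p_{j,\ell})-\Theta_\lambda(q_{j,\ell}),\ g\bigl(e_{ij}^{(\ell)}\bigr)\Bigr)\le4\ell\delta_\lambda.$$

Use the readout (9) with $\Theta_\lambda$ in place of $\Theta_0$. Since $D$ is uniformly continuous, its error tends to zero with $\lambda$, uniformly over all streams. The width does not depend on $\lambda$. ∎

*Proof of Proposition 1.* Choose $\ell$ with $w_\ell\ne0$. At fixed timestamps, send one event $0\to1$ with feature $e$. Follow it with $\ell-1$ events $0\to1$ and $x$ events $1\to0$, all with feature zero. The correct output is $w_\ell e$.

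The sampled events do not depend on $e$. In each of the three cells, $e$ enters the memory only through sigmoid and tanh units. The readout is a circuit, so its prediction $\hat y(e)$ is a shielded output of a circuit with input $e$. By Lemma 1, the equation $\hat y(e)/w_\ell=e$ has at most countably many solutions. It therefore fails for some $e\in[0,1]$. ∎
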